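# Long shadows: a square-root law for round-off error in Hamiltonian flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep variational flows amplify round-off exponentially. The guarantees that explain why their output is still useful assume that each computed orbit is *shadowed* by an exact one, and leave open how the shadowing window grows with depth. We determine this growth for Hamiltonian flows with typical layer parameters. In any dimension, an orbit of $N$ layers computed with error $\delta$ per layer is $\varepsilon$-shadowed except with probability $O(N\delta/\varepsilon)$, for every $\varepsilon\le\sqrt\delta$. The window is therefore linear in $N$, and shadows of width $\sqrt\delta$ last for order $\delta^{-1/2}$ layers. This is the law that Grebogi, Hammel, Yorke and Sauer conjectured for a single two-dimensional map. No hyperbolicity, ergodicity or stationarity is assumed, and the round-off may be deterministic. The law holds for leapfrog integration with arbitrarily small frozen momentum shifts, for every analytic periodic target with no flat direction. Both exponents are optimal, and volume preservation alone does not suffice.

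## 1 Introduction

A variational flow turns draws from a simple reference distribution into approximate draws from a target by applying many invertible maps [1]. Flows built from Hamiltonian dynamics [2, 3, 4] can have hundreds or thousands of layers and are often chaotic. Their floating-point orbits soon bear no resemblance to the exact orbits with the same starting points.

Xu and Campbell [5] proposed that such flows remain reliable because of shadowing: the computed orbit stays within a small window of *some* exact orbit. Assuming this property, they bounded the errors of sampling, density evaluation and ELBO estimation in terms of the window size. Later constructions appeal to the same explanation [6]. In most of the experiments of [5] the estimated window grew about linearly with the number of layers, and its theoretical growth rate was left open.

The question has an older counterpart in dynamics. Grebogi, Hammel, Yorke and Sauer [7], following [8], conjectured that for a typical chaotic two-dimensional Hamiltonian map, an orbit computed with error $\delta$ is shadowed within $\sqrt\delta$ for about $\delta^{-1/2}$ steps. The classical shadowing lemma does not apply, since these maps are not uniformly hyperbolic.

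In this work we prove one inequality that contains both the linear growth and the square-root law. It applies to sequences of symplectic layers whose parameters are drawn at random once and then frozen (Theorem 4.2). The shadow is an exact orbit of the same frozen flow. We then show that very little randomness is needed (Theorems 4.4 and 4.5), obtain polynomial shadowing times for a single repeated map with a pseudotime variable (Corollary 4.6), and prove that the exponents are optimal (Theorem 5.1). We do not settle the original conjecture for an unforced map. Proofs are in Appendix A.

**Related work.** Finite-time shadowing theorems [5, 9] certify a given orbit once the norm of a linear operator has been computed. They do not predict that norm. Tikhomirov showed that the square-root law cannot be improved uniformly over pseudo-orbits without structural stability [10]. He also analyzed a random linear skew product which indicates that the law fails in higher dimensions [11]. The obstruction there is a direction that alternates between expansion and contraction [12]. Our result shows that this obstruction is harmless for typical symplectic layers.

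Lyapunov exponents of standard maps have been estimated with noise [13, 14], and positivity without noise was recently announced [15, 16]. These asymptotic results do not give a shadowing time. Our probabilistic setting is that of [14] and of smoothed analysis [17].

Several ideas in the proof have earlier sources. The link between linearized twist maps and Schrödinger operators appears in [18], and our averaging over rotations is a form of Wegner's estimate [19]. Proving growth of $2\times2$ products by contraction in a unitary representation goes back to [20, 21]. Gaps between singular values of noisy nonstationary products are studied in [22, 23]. Section 4.2 uses standard arguments from control theory [24] and Malliavin calculus.

## 2 Background: Hamiltonian flows and shadowing

The state space $\mathcal X$ is $\mathbb R^{2d}$ or its quotient by a lattice. Let $J$ be the standard symplectic matrix, $\omega(u,v)=u^TJv$, and $\mathrm{Sp}=\{D:D^TJD=J\}$. Every $D\in\mathrm{Sp}$ satisfies $\|D^{-1}\|=\|D\|$, and $e^{JB}\in \mathrm{Sp}$ for symmetric $B$. We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and apply this notation to random variables through their laws.

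**Hamiltonian flows.** A flow is a sequence of $C^2$ layers $F_1,\dots,F_N$ on $\mathcal X$, where $F_n$ depends on a parameter $\theta_n$. We call it *Hamiltonian* if $\nabla F_n(x)\in\mathrm{Sp}$ for all $n$ and $x$. Any composition of leapfrog steps and momentum shifts is a layer of this kind.

**Computed orbits.** A *computed orbit* with error $\delta\in(0,1]$ is a sequence $\hat x_0,\dots,\hat x_N$ with
$$\|\hat x_n-F_n(\hat x_{n-1})\|\le\delta .$$
We assume throughout that it is *causal*: $\hat x_n$ is a measurable function of $\theta_1,\dots,\theta_n$ and of data independent of the parameters, such as the initial point and random seeds. This holds for any program that evaluates the layers in order. The errors may be biased, and may depend discontinuously on the state and the parameters.

**The shadowing window.** The window of a computed orbit is
$$\varepsilon_N=\inf\Big\{\max_{0\le n\le N}\|s_n-\hat x_n\|\ :\ s_n=F_n(s_{n-1})\text{ for }1\le n\le N\Big\}.$$
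Put $D_n=\nabla F_n(\hat x_{n-1})$ and $(Au)_n=u_n-D_nu_{n-1}$ for $1\le n\le N$. The diagnostic of [5] is $\lambda=\lambda_{\min}(AA^T)^{-1/2}$, the least $\ell^2$ norm of a right inverse of $A$. Errors bounded layer by layer call for the maximum norm instead. We bound a right inverse in both norms.

## 3 Worst-case growth of the shadowing window

Two examples show what a general theorem has to assume. If $\xi_{n-1}=D_n^T\xi_n$ for all $n$, then
$$\sum_{n=1}^N\xi_n\cdot(Au)_n=\xi_N\cdot u_N-\xi_0\cdot u_0 .$$
Suppose $N$ is even, $\|\xi_{N/2}\|=1$ and $\|\xi_0\|,\|\xi_N\|\le\gamma$. Then $\lambda\ge1/(2\gamma)$. For affine layers on $\mathbb R^{2d}$, a single error $\delta\xi_{N/2}$ in the middle layer likewise forces $\varepsilon_N\ge\delta/(2\gamma)$.

**Example 3.1 (Special parameters).** Apply $\mathrm{diag}(1/2,2)$ for $N/2$ layers and its inverse for the rest. This flow is Hamiltonian, and $\xi_{N/2}=e_1$ gives $\gamma=2^{-N/2}$.

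**Example 3.2 (Volume-preserving layers).** On $\mathbb R^4$, let the Jacobians be close to $\mathrm{diag}(64,\frac14,\frac14,\frac14)$ in the first half and to $\mathrm{diag}(4,4,4,\frac1{64})$ in the second. Propagate $\xi_0\in\mathrm{span}(e_2,e_3,e_4)$ forward and $\xi_N\in\mathrm{span}(e_1,e_2,e_3)$ backward. Each stays in a narrow cone and grows by a factor of at least 3 per step. The resulting three-dimensional subspaces intersect at time $N/2$, so we may take $\gamma=3^{-N/2}$.

The second example is the mechanism of [12], and it survives every $C^1$-small perturbation. We now show that a Hamiltonian flow has no such robust failure.

## 4 Growth of the shadowing window for typical parameters

### 4.1 The square-root law

We require that the value and the Jacobian of a layer, at any one input, have a smooth joint law.

**Assumption 4.1.** The flow is Hamiltonian and its parameters $\theta_n$ are independent. There are $K,M,\kappa\ge1$ such that $\|\nabla F_n\|\le K$ and $\|\nabla^2F_n\|\le M$ everywhere, and
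$$\mathrm{TV}\Big(\big(F_n(x),\nabla F_n(x)\big),\ \big(F_n(x'),e^{JB}\nabla F_n(x')e^{JB'}\big)\Big)\le\kappa\big(\|x-x'\|+\|B\|+\|B'\|\big)\tag{1}$$
for all $n,x,x'$ and all symmetric $B,B'$.

The layers need not be identically distributed, and the randomness may be arbitrarily small.

**Theorem 4.2 (Square-root law).** *Suppose Assumption 4.1 holds, and let $C_*=Cd^{10}K^2\kappa^4$ for a suitable absolute constant $C$. Every causal computed orbit satisfies*
$$\mathbb P(\varepsilon_N>\varepsilon)\le3C_*\sqrt M\,\frac{N\delta}{\varepsilon}\qquad\text{for }0<\varepsilon\le\sqrt\delta,$$
$$\mathbb P(\lambda>t)\le\frac{C_*N}{t}+\kappa N\delta\qquad\text{for }t>0 .$$
*If (1) holds only for $x,x'$ in a Borel set $\Omega$, the same bounds hold for the intersections of these events with the event that the computed orbit stays more than $\delta$ away from $\mathcal X\setminus\Omega$.*

At any fixed confidence level the window is thus $O(N\delta)$ until $N$ is of order $\delta^{-1/2}$. A precision of $2\log_2N+O(1)$ bits produces a shadow, whereas following a prescribed chaotic orbit takes order $N$ bits. If the initial point is drawn from a reference distribution, Markov's inequality shows that for most frozen flows, most computed orbits are shadowed.

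The proof transports one Lagrangian subspace forward from the first layer and another backward from the last. Each expands in its own direction of time, whatever the layers are. The sensitivity at layer $n$ is then essentially the reciprocal of the angle between the two subspaces. That angle is below $t$ with probability $O(t)$, so the worst of $N$ layers has sensitivity $O(N)$. The nonlinear terms matter only once $N^2\delta$ is of order one.

The theorem applies to a small perturbation of any Hamiltonian flow with bounded derivatives. Call a law $\mu$ on $\mathrm{Sp}$ *$r$-regular*, for $r\ge1$, if left or right multiplication by $e^{JB}$ moves it by at most $r\|B\|$ in total variation, for every symmetric $B$. A smooth bump of width $\sigma$ around the identity is $O_d(1/\sigma)$-regular.

**Proposition 4.3.** *Let $T_n$ be arbitrary symplectic maps of $\mathbb R^{2d}$ with $\|\nabla T_n\|\le K$ and $\|\nabla^2T_n\|\le M$. Let $F_n=S_nT_n+b_n$, where all $S_n,b_n$ are independent, $S_n$ has an $r$-regular law, $\|S_n\|\le2$, and $b_n\sim\mathcal N(0,\sigma^2I)$. If $\Omega$ is convex and $\|T_n\|\le R$ on $\Omega$, with $R\ge1$, then (1) holds on $\Omega$ with $\kappa=CK(K+M)(r+R/\sigma)$.*

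All constants enter polynomially, and so only logarithmically in the number of bits.

### 4.2 Flows with few random parameters

A single layer rarely has enough parameters to satisfy (1). For analytic layers it is enough that several of them together satisfy a rank condition at one parameter value.

Let $\mathcal X$ be a torus and $\Theta\subset\mathbb R^p$ a connected open set. Let $F_\theta(x)$ be symplectic in $x$ and real-analytic in $(\theta,x)$. We call the family *controllable* if there is an $m$ such that, for every $x$, the map
$$\Psi_x:(\theta_1,\dots,\theta_m)\mapsto\big(F(x),\nabla F(x)\big)\in\mathcal X\times\mathrm{Sp},\qquad F=F_{\theta_m}\circ\dots\circ F_{\theta_1},$$
has a surjective differential at some point of $\Theta^m$.

**Theorem 4.4.** *Suppose the family is controllable. Let the $\theta_n$ be independent, with $H$-Lipschitz densities on $\mathbb R^p$ supported in a compact set $\Theta_0\subset\Theta$, where $H\ge1$. Then every causal computed orbit satisfies*
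$$\mathbb P(\varepsilon_N>\varepsilon)\le CH^C\,\frac{N\delta}{\varepsilon}\qquad\text{for }0<\varepsilon\le\sqrt\delta,\tag{2}$$
*where $C$ depends only on the family and on $\Theta_0$.*

Now take a target $\pi\propto e^{-U}$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. In terms of two consecutive positions, a leapfrog step of size $h$ with a momentum shift is
$$F_b(q,q')=\big(2q-q'-h^2\nabla U(q)+b,\ q\big).\tag{3}$$
For $d=1$ and sinusoidal $U$, this is the forced standard map. A *flat direction* of $U$ is a vector $v\ne0$ with $v\cdot\nabla U\equiv0$.

**Theorem 4.5 (Leapfrog flows).** *Let $U$ be real-analytic on $\mathbb T^d$ and let $h>0$. Let the shifts $b_n\in\mathbb R^d$ be distributed like the parameters in Theorem 4.4. If $U$ has no flat direction, then (2) holds for the layers (3). If $U$ has a flat direction, some causal computed orbit has $\varepsilon_N\ge c\min\{1,N^2\delta\}$ for all small $\delta$, and (2) fails.*

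The law therefore holds for the standard map at every nonzero kick strength and every positive amplitude of such forcing. This includes regimes in which the unforced map has elliptic islands and invariant circles.

### 4.3 A single repeated map

A MixFlow [4] repeats one map, which varies its action through a pseudotime $u\mapsto u+\xi \pmod 1$. The corresponding version of (3) is
$$(x,u)\mapsto\big(F_{b(u)}(x),\,u+\xi\big).$$
Suppose $\mathrm{dist}(n\xi,\mathbb Z)\ge cn^{-\tau}$ for all $n\ge1$. Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi\ge1/2$ on $[-\frac12,\frac12]$. Given a smooth schedule $b_0$ on the circle and summable amplitudes $a_j>0$, set
$$b(u)=b_0(u)+\sum_{j\ge2}a_j\sum_{k=0}^{2^j-1}\zeta_{jk}\,\chi(2^ju-k).$$
The bumps are periodized, and the $\zeta_{jk}\in\mathbb R^d$ are i.i.d. with a compactly supported Lipschitz density. We assume that the pseudotimes $u_n$ start from a fixed value and are exact, and that the computed orbit is causal with respect to the values $b(u_n)$.

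**Corollary 4.6.** *Let $U$ be analytic with no flat direction. Let $\sigma>0$, $N\ge2$ and $0<\varepsilon\le\sqrt\delta$. With $C$ independent of $N,\delta,\varepsilon$:*

1. *If $a_j=\sigma2^{-(s+1)j}$ for an integer $s\ge1$, the map is $C^s$ and $\mathbb P(\varepsilon_N>\varepsilon)\le CN^C\delta/\varepsilon$.*
2. *If $a_j=\sigma j^{-2}$, the map is continuous and $\mathbb P(\varepsilon_N>\varepsilon)\le CN(\log N)^C\delta/\varepsilon$.*

## 5 Optimality of the exponents

Consider the forced standard map
$$q_{n+1}+q_{n-1}=\phi(q_n)+b_n\pmod 1,\qquad\phi(q)=2q+\frac\beta{2\pi}\sin2\pi q .$$
Let the $b_n$ be independent with the triangular density on $[-1,1]$. They are uniform modulo 1, and Theorem 4.5 applies. Let the computed orbit add the constant error $\delta$ to each new position.

**Theorem 5.1.** *Fix $\eta\in(0,1)$, let $\beta$ be sufficiently large, and put $\varepsilon_0=1/(20\pi\beta)$. With probability tending to 1 as $N\to\infty$, uniformly in $0<\delta\le\varepsilon_0$,*
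$$\varepsilon_N\ge\min\{\varepsilon_0,\,N^{1-\eta}\delta\},\qquad\text{and}\qquad\varepsilon_N\ge\varepsilon_0\ \text{ if }\ N^{1-\eta}\ge\delta^{-1/2}.$$

Neither the exponent 1 of the window nor the exponent $1/2$ of the shadowing time can therefore be improved. Shortly after that time, no exact orbit stays within even a fixed small distance of the computed one.

## 6 Conclusion

For Hamiltonian flows with typical parameters, the shadowing window grows linearly with depth, and shadows persist for order $\delta^{-1/2}$ layers. The diagnostic of [5] obeys the same linear bound.

Three questions remain. The momentum refreshment of [4] and the matrix standardization of [3] are not symplectic, so our theorems do not cover those architectures as they stand; by Example 3.2, an extension must use more than volume preservation. We have also not studied the distribution of the shadows, which enters the statistical bounds of [5] and can be atypical [25]. Finally, our constants diverge as the randomness vanishes, so the conjecture of [7] for an unforced map remains open.

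## A Proofs

### A.1 Regular laws and angles

We use two standard facts about total variation. It is lower semicontinuous under weak convergence. For two joint laws with the same first marginal, it equals the mean total variation between the conditional laws.

Write the law of $(F_n(x),\nabla F_n(x))$ as $\nu_n(x)=Q_n(x,dy)\,\mu_n(x,y;dD)$.

**Lemma A.1.** *Under (1) there is a measurable $r_n(x,y)\in[1,\infty]$ such that $\mu_n(x,y)$ is $r_n(x,y)$-regular and*
$$\int r_n(x,y)\,Q_n(x,dy)\le\rho:=7d^2\kappa .$$

*Proof.* Let $B_a$ run over the $d(2d+1)$ elementary symmetric matrices, each of norm 1. Write $\mu=\mu_n(x,y)$, and put
$$\tau_a(t)=\mathrm{TV}(\mu,e^{tJB_a}\mu),\qquad r_a=\liminf_{k\to\infty}k\,\tau_a(1/k).$$
By (1) and Fatou's lemma, $r_a$ has mean at most $\kappa$. The function $\tau_a$ is even, subadditive and lower semicontinuous, so $\tau_a(t)\le r_a|t|$. The entries of a symmetric $B$ are at most $\|B\|$ in size. The Lie product formula and lower semicontinuity then give $\mathrm{TV}(\mu,e^{JB}\mu)\le\|B\|\sum_ar_a$. Repeat this on the right, and take $r_n$ to be 1 plus the two sums. ∎

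**Lemma A.2.** *Let $\mu$ be $r$-regular. Let $R_a=e^{aJP}$, where $P$ is an orthogonal projection commuting with $J$. For measurable $f\ge0$,*
$$\int f\,d\mu\le8r\,\sup_D\frac1{2\pi}\int_0^{2\pi}f(R_aD)\,da .$$
*The same holds with $DR_a$ in place of $R_aD$.*

*Proof.* By truncation we may assume that $f$ is bounded. Let $\bar f(D)$ be the circle average, and let $g(D)=\frac1{2\pi}\int_0^{2\pi}af(R_aD)\,da$. Then $0\le g\le2\pi\sup\bar f$, and periodicity gives
$$g(R_sD)-g(D)=\int_0^s(f-\bar f)(R_tD)\,dt .$$
For $s>0$, the $\mu$-integral of the left side is at most $2\pi rs\sup\bar f$. Divide by $s$ and let $s\to0$, using that $R_t\mu\to\mu$ in total variation. This gives $\int f\,d\mu\le(1+2\pi r)\sup\bar f$. ∎

A subspace is *isotropic* if $\omega$ vanishes on it, and *Lagrangian* if it also has dimension $d$. For Lagrangian $L,L'$, let $s(L,L')$ be the smallest singular value of $\omega$ on $L\times L'$. For every $v$ in one subspace there is a unit $w$ in the other with $|\omega(v,w)|\ge s(L,L')\|v\|$. Moreover $s(L,L')>0$ exactly when $L\cap L'=0$.

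**Lemma A.3.** *The fraction of $a\in[0,2\pi]$ with $s(e^{aJ}L,L')<t$ is at most $d\,t$.*

*Proof.* Identify $\mathbb R^{2d}$ with $\mathbb C^d$ so that $J=i$. Write $L=V\mathbb R^d$ and $L'=V'\mathbb R^d$ with $V,V'$ unitary, and put $Z=V^*V'$. Up to sign, the matrix of the pairing is
$$\mathrm{Im}(e^{-ia}Z)=\tfrac1{2i}e^{-ia}Z\,(I-e^{2ia}Z^*\bar Z).$$
If the unitary matrix $Z^*\bar Z$ has eigenvalues $e^{-2i\varphi_k}$, the singular values are $|\sin(a-\varphi_k)|$ for $1\le k\le d$. Each is below $t$ on a fraction at most $t$ of the circle. ∎

### A.2 Expansion of Lagrangian subspaces

For a Euclidean plane $W$, let $\mathcal H(W)$ be the Hilbert space of functions with $\psi(tv)=\psi(v)/|t|$, where $\|\psi\|^2$ is the average of $\psi^2$ on the unit circle. The area of $\{|\psi|\ge1\}$ is $\pi\|\psi\|^2$. Hence an area-preserving linear map $g:W\to W'$ induces an isometry $\mathcal U_g\psi=\psi\circ g^{-1}$. For the unit vector $\mathbf 1(v)=1/\|v\|$,
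$$\operatorname*{avg}_{\|w\|=1}\frac1{\|gw\|}=\langle \mathcal U_g\mathbf 1,\mathbf 1\rangle .\tag{4}$$

**Lemma A.4.** *Let $k\ge1$ be an integer. In orthonormal coordinates on $W$, let $h_1(x,y)=(x+2y/k,\,y)$ and $h_2(x,y)=(x,\,y+2x/k)$. For every unit $\psi\in\mathcal H(W)$ there is $h\in\{h_1,h_2\}$ with*
$$\|\tfrac12(\psi+\mathcal U_h\psi)\|\le1-\frac1{200k^2}.$$

*Proof.* By symmetry, assume that the cone $\mathcal C=\{|x|<|y|\}$ carries at least half of $\|\psi\|^2$, and take $h=h_1$. The cones $\mathcal C$, $h^k\mathcal C$ and $h^{-k}\mathcal C$ are disjoint, so one of the last two carries at most a quarter. Restricting to that cone gives
$$\|\mathcal U_h^{\pm k}\psi-\psi\|\ge2^{-1/2}-\tfrac12>\tfrac15 .$$
Thus $\|\mathcal U_h\psi-\psi\|\ge1/(5k)$, and the parallelogram law gives the claim. ∎

**Proposition A.5.** *Let $D_1,\dots,D_m$ be independent, where $D_n$ has an $r_n$-regular law. For every Lagrangian $L$, with $c_0=10^{-5}$,*
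$$\mathbb E\big\|(D_m\cdots D_1|_L)^{-1}\big\|\le8d\,r_1\prod_{n=2}^m\Big(1-\frac{c_0}{r_n^2}\Big).$$

*Proof.* **Reduction to planes.** Put $\Pi=D_m\cdots D_1$ and choose an orthonormal basis $w_1,\dots,w_d$ of $L$. Let $\ell_j$ be the distance from $\Pi w_j$ to the span of the other $\Pi w_i$. Since $\|\Pi\sum_i v_iw_i\|\ge|v_j|\ell_j$, we have $\|(\Pi|_L)^{-1}\|\le\sum_j1/\ell_j$. It suffices to bound each $\mathbb E[1/\ell_j]$.

Let $E_0=\mathrm{span}(w_i:i\ne j)$ and $E_n=D_nE_{n-1}$. These subspaces are isotropic of dimension $d-1$. The plane $W_n=(E_n\oplus JE_n)^\perp$ is $J$-invariant, and the $\omega$-orthogonal complement of $E_n$ is the orthogonal sum $E_n\oplus W_n$. Passing to the quotient by $E_n$, the matrix $D_n$ induces an area-preserving map $g_n:W_{n-1}\to W_n$. We have $w_j\in W_0$ and $\ell_j=\|g_m\cdots g_1w_j\|$.

Apply Lemma A.2 to $D_1$ on the right, with $P$ the projection onto $W_0$. These rotations fix $E_0$ and move $w_j$ around the unit circle of $W_0$. By (4),
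$$\mathbb E[1/\ell_j]\le8r_1\sup_D\ \mathbb E\big[\langle \mathcal U_{g_m}\cdots \mathcal U_{g_1}\mathbf 1,\mathbf 1\rangle\,\big|\,D_1=D\big].$$
Fix $D_1$. Given the Markov chain $(E_n)$, the matrices $D_2,\dots,D_m$ remain independent. The last expectation is therefore at most $\mathbb E\prod_{n=2}^m\|\bar{\mathcal U}_n\|$, where $\bar{\mathcal U}_n=\mathbb E[\mathcal U_{g_n}\mid E_{n-1},E_n]$. By successive conditioning, it remains to prove
$$\mathbb E\big[\|\bar{\mathcal U}_n\|\,\big|\,E_{n-1}\big]\le1-c_0/r_n^2 .\tag{5}$$

**One step.** Fix $E_{n-1}$ and put $k=\lceil8r_n\rceil\le9r_n$. Extend the shears $h_1,h_2$ of $W_{n-1}$ by the identity on $W_{n-1}^\perp$. Each has the form $e^{JB}$ with $\|B\|=2/k$. Replacing $D_n$ by $D_nh_i$ leaves $E_n$ unchanged and replaces $g_n$ by $g_nh_i$.

Let $\mu'$ be the law of $D_n$ given $E_n$, and put $\tau_i=\mathrm{TV}(\mu',\mu'h_i)$. By regularity, $\mathbb E[\tau_1+\tau_2]\le4r_n/k\le1/2$.

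Given a unit $\psi$, choose $h=h_i$ by Lemma A.4. The measure $\nu=\mu'\wedge\mu'h^{-1}$ has mass $1-\tau_i$, and $\mu'\ge\frac12(\nu+\nu h)$. Since $\mathcal U_{gh}=\mathcal U_g\mathcal U_h$,
$$\|\bar{\mathcal U}_n\psi\|\le\tau_i+(1-\tau_i)\,\|\tfrac12(\psi+\mathcal U_h\psi)\|\le1-\frac{1-\tau_1-\tau_2}{200k^2}.$$
The right side does not depend on $\psi$, and its mean is at most $1-1/(400k^2)$. This proves (5). ∎

### A.3 The square-root law

*Proof of Theorem 4.2.* **Step 1: a right inverse.** Let $\Phi(i,j)=D_i\cdots D_{j+1}$ for $i\ge j$, with $\Phi(i,i)=I$ and $\Phi(j,i)=\Phi(i,j)^{-1}$. Fix a Lagrangian $L$ and put
$$L_i^-=\Phi(i,0)L,\qquad L_i^+=\Phi(i,N)L,\qquad \alpha_i=s(L_i^-,L_i^+).$$
If these subspaces are transverse, let $P_i^\pm$ be the projection onto $L_i^\pm$ along $L_i^\mp$. For $0\le i,j\le N$, set
$$G(i,j)=\begin{cases}P_i^+\Phi(i,j),&j\le i,\\-P_i^-\Phi(i,j),&j>i,\end{cases}\qquad S_i=\sum_j\|G(i,j)\|,\qquad\Lambda=\max_iS_i .$$
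Otherwise set all $S_i=\infty$. The projections commute with transport by $\Phi$. Hence $(Ge)_i=\sum_{j=1}^NG(i,j)e_j$ satisfies $AGe=e$, and $G$ has norm at most $\Lambda$ for the maximum norm.

Both subspaces are Lagrangian, so $\omega(P_i^+v,w)=\omega(v,P_i^-w)$. For $i\ne j$ this gives $\omega(G(i,j)v,w)=-\omega(v,G(j,i)w)$, and so $\|G(i,j)\|=\|G(j,i)\|$. Schur's test now gives $\lambda\le\Lambda$.

Let $a(j,i)$ be the norm of $\Phi(j,i)$ restricted to $L_i^-$ when $j\le i$, and to $L_i^+$ when $j>i$. For $j\le i$ we have $G(i,j)v\in L_i^+$, and every $w\in L_i^-$ satisfies
$$\omega(G(i,j)v,w)=\omega(\Phi(i,j)v,w)=\omega(v,\Phi(j,i)w).$$
Thus $\|G(i,j)\|\le a(j,i)/\alpha_i$. The case $j>i$ is symmetric. Also $a(j,i)\le Ka(j,i-1)$ for $j<i$. For $i\ge1$ we conclude that
$$S_i\le\frac{Z_i}{\alpha_i},\qquad Z_i=1+K\sum_{j\le i-1}a(j,i-1)+\sum_{j>i}a(j,i).\tag{6}$$
The quantities $Z_i$, $L_{i-1}^-$ and $L_i^+$ do not involve $D_i$. Finally $S_0\le K(S_1+1)\le2KS_1$.

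**Step 2: exact orbits.** Consider the Markov chain in which $(y_n,D_n)$ has law $\nu_n(y_{n-1})$ given the past. Given the whole path $y=(y_0,\dots,y_N)$, the $D_n$ are independent and $r_n$-regular, where $r_n=r_n(y_{n-1},y_n)$. Their inverses are also $r_n$-regular. By Lemma A.1 and Jensen's inequality,
$$\mathbb E[r_n\mid y_0,\dots,y_{n-1}]\le\rho,\qquad\mathbb E[1-c_0r_n^{-2}\mid y_0,\dots,y_{n-1}]\le1-c_0\rho^{-2}.\tag{7}$$

Fix $i\ge1$, and condition on $y$ and on all $D_n$ with $n\ne i$. Since $\alpha_i=s(D_iL_{i-1}^-,L_i^+)$, Lemma A.2 with $P=I$, Lemma A.3 and (6) give
$$\mathbb P(S_i>t)\le\frac{8d}t\,\mathbb E[r_iZ_i].$$

For $j<i-1$, the number $a(j,i-1)$ is the norm of the inverse of $D_{i-1}\cdots D_{j+1}$ restricted to $L_j^-$. This subspace depends only on $D_1,\dots,D_j$. For $j>i$, the number $a(j,i)$ is the norm of the inverse of $D_{i+1}^{-1}\cdots D_j^{-1}$ restricted to $L_j^+$. This subspace depends only on $D_{j+1},\dots,D_N$. In the two cases, Proposition A.5 gives
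$$\mathbb E[a(j,i-1)\mid y]\le8d\,r_{j+1}\prod_{n=j+2}^{i-1}\Big(1-\frac{c_0}{r_n^2}\Big),\qquad
\mathbb E[a(j,i)\mid y]\le8d\,r_j\prod_{n=i+1}^{j-1}\Big(1-\frac{c_0}{r_n^2}\Big).$$
After multiplication by $r_i$, each index still occurs at most once in each product. Apply (7) from the last index to the first and sum the geometric series:
$$\mathbb E[r_iZ_i]\le(1+K)(\rho+8d\rho^4/c_0).$$
A union bound over $i$, using $S_0\le2KS_1$, yields
$$\mathbb P(\Lambda>t)\le C_*N/t .\tag{8}$$

**Step 3: computed orbits.** Put $z_0=\hat x_0$ and $z_n=F_n(\hat x_{n-1})$. By causality, the law of $(z_n,D_n)$ given the past is $\nu_n(\hat x_{n-1})$. By (1), this is within $\kappa\delta$ of $\nu_n(z_{n-1})$. Successive maximal couplings make $(z_n,D_n)_{n\le N}$ agree with the chain of Step 2, except with probability $\kappa N\delta$. Since $\Lambda$ depends only on the $D_n$, (8) gives
$$\mathbb P(\Lambda>t)\le C_*N/t+\kappa N\delta\tag{9}$$
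for the computed orbit. This proves the bound on $\lambda$.

For the version on $\Omega$, redefine the kernel of the chain at $x\notin\Omega$ to be its value at a fixed point of $\Omega$. Step 2 is unchanged, and the coupling works as long as $\hat x_{n-1},z_{n-1}\in\Omega$.

**Step 4: the shadow.** The sequence $\hat x_n+u_n$ is an exact orbit if $Au=e+\mathcal Q(u)$, where
$$e_n=F_n(\hat x_{n-1})-\hat x_n,\qquad \mathcal Q(u)_n=F_n(\hat x_{n-1}+u_{n-1})-F_n(\hat x_{n-1})-D_nu_{n-1}.$$
On a torus we use lifts with $\|e_n\|\le\delta$. Suppose $\Lambda\le t$ and $4Mt^2\delta\le1$. On the ball $\max_n\|u_n\|\le2t\delta$, the map $u\mapsto G(e+\mathcal Q(u))$ has values of norm at most $t\delta+2Mt^3\delta^2\le2t\delta$. Its Lipschitz constant there is at most $2Mt^2\delta\le1/2$. It has a fixed point, so $\varepsilon_N\le2t\delta$.

Take $t=\varepsilon/(2\delta\sqrt M)$, which is allowed because $\varepsilon^2\le\delta$. Then (9) gives
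$$\mathbb P(\varepsilon_N>\varepsilon)\le2C_*\sqrt M\,N\delta/\varepsilon+\kappa N\delta .$$
The last term is at most $C_*N\delta/\varepsilon$, since $\varepsilon\le1$. ∎

### A.4 Families of layers

*Proof of Proposition 4.3.* By subdivision, it suffices to treat small
$$\eta=\|B\|+K^2\|B'\|+KM\|x-x'\|.$$
Drop the index $n$ and put $S'=e^{JB}S\,\nabla T(x')e^{JB'}\nabla T(x)^{-1}$. Then $\mathrm{TV}(S,S')\le Cr\eta$ and $\|S-S'\|\le C\eta$. The second pair in (1) is $(ST(x')+b,\ S'\nabla T(x))$. Moving its Gaussian mean to $S'T(x)$ costs at most $CR\eta/\sigma$ in total variation. Replacing $S'$ by $S$ then costs at most $Cr\eta$ and produces the first pair. ∎

*Proof of Theorem 4.4.* Give $\mathrm{Sp}$ a right-invariant metric. For a block of layers started at $x$, write $\varsigma=\lambda_{\min}(\nabla\Psi_x\nabla\Psi_x^T)^{1/2}$.

**Blocks of length $m$.** The function $\det(\nabla\Psi_x\nabla\Psi_x^T)$ is analytic in $(x,\theta)$, and for each $x$ it is not identically zero on the connected set $\Theta^m$. At each point of $\mathcal X\times\Theta_0^m$, some directional $\theta$-derivative of finite order is therefore nonzero, and it remains bounded away from zero nearby. We use the van der Corput sublevel estimate: if $|g^{(k)}|\ge1$ on an interval and $k\ge1$, then $\{|g|<t\}$ has length at most $C_kt^{1/k}$. With Fubini's theorem and compactness, it gives $c>0$ such that
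$$\sup_x\mathrm{Leb}\{\theta\in\Theta_0^m:\varsigma<t\}\le Ct^c .\tag{10}$$

**Longer blocks.** Concatenate $k>2/c$ such blocks, and put $\ell=km$. Consider the derivative with respect to the parameters of the $j$th block. Earlier blocks fix its starting point and multiply its Jacobian on the right. Later blocks, with composition $F'$, act by $(y,D)\mapsto(F'(y),\nabla F'(y)D)$. This map has an invertible differential, with uniform bounds. Hence $\varsigma\ge c'\max_j\varsigma_j$, where $\varsigma_j$ belongs to the $j$th block.

Applying (10) from the last block to the first gives $\mathrm{Leb}\{\varsigma<t\}\le Ct^{ck}$. Therefore
$$\sup_x\int_{\Theta_0^\ell}\varsigma^{-2}\,d\theta<\infty.\tag{11}$$

**Integration by parts.** Let $f$ be the joint density of the $\ell$ parameters, so that $|f|+\|\nabla f\|\le CH^\ell$. Let $\varphi$ be a smooth bounded test function. Under a unit-speed change of $x$, $B$ or $B'$ in (1), the derivative of $\mathbb E\varphi(\Psi_x)$ has the form $\int\nabla\varphi(\Psi_x)\cdot Y\,f\,d\theta$, where $Y(\theta)$ is bounded in $C^1$. Put
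$$V_\eta=\nabla\Psi_x^T(\nabla\Psi_x\nabla\Psi_x^T+\eta I)^{-1}Y.$$
Differentiation gives $\|V_\eta\|+\|\nabla V_\eta\|\le C\varsigma^{-2}$, uniformly in $\eta>0$. Also $\nabla\Psi_xV_\eta\to Y$ boundedly almost everywhere as $\eta\to0$. The derivative thus equals
$$-\lim_{\eta\to0}\int\varphi(\Psi_x)\,\mathrm{div}(fV_\eta)\,d\theta,$$
which by (11) is at most $CH^\ell\sup|\varphi|$ in size. So compositions of $\ell$ consecutive layers satisfy Assumption 4.1 with $\kappa\le CH^\ell$.

**Return to single layers.** The computed orbit, sampled every $\ell$ steps, is a causal computed orbit of these compositions with error $C_1\delta$. A shadow of width $\varepsilon'$ for the sampled orbit extends to one of width $C_2(\varepsilon'+\delta)$ for all $N$ steps. Apply Theorem 4.2 with $\varepsilon'=\varepsilon/(2C_2)$. In the remaining cases, $\varepsilon<2C_2\delta$ or $C_1\delta>1$, the bound (2) is trivial for large $C$. ∎

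*Proof of Theorem 4.5.* Let $\mathcal K$ be the set of nonzero frequencies in the Fourier series of $U$. There is no flat direction exactly when $\mathcal K$ spans $\mathbb R^d$. Assume this, and join two frequencies by an edge when they are not orthogonal.

**Reduction to a connected graph.** The components of this graph span mutually orthogonal rational subspaces, and $U$ is a sum of functions of the corresponding orthogonal projections. Each projection of $\mathbb Z^d$ is a lattice in its subspace. So (3) projects to a system of the same form on each factor torus, with a causal computed orbit.

We may assume that $\delta$, and hence $\varepsilon$, is small, since (2) is otherwise trivial. Small deviations from the computed orbit then satisfy the equation of Step 4, which decouples over the factors. Shadows of the at most $d$ factors thus combine into a shadow of the whole orbit. By a union bound and Theorem 4.4, it suffices to prove controllability when the graph is connected.

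**The Lie algebra.** The Jacobian of (3) is
$$T(q)=\begin{pmatrix}2I-h^2\nabla^2U(q)&-I\\I&0\end{pmatrix}.$$
With $W=-h^2\partial_a\nabla^2U(q)$,
$$T^{-1}\partial_aT=\begin{pmatrix}0&0\\-W&0\end{pmatrix},\qquad(\partial_aT)T^{-1}=\begin{pmatrix}0&W\\0&0\end{pmatrix}.$$
Let $\mathfrak g$ be the Lie algebra generated by these matrices, over all $q$ and $a$. Taking Fourier coefficients shows that the span of the $W$ contains $kk^T$ for each $k\in\mathcal K$.

Identify $\mathfrak{sp}$ with the quadratic forms under the Poisson bracket. Then $\mathfrak g$ contains the squares of the linear forms $k\cdot q$ and $k\cdot q'$. These forms span all linear forms, and they make a connected graph when we join those with nonzero bracket. For adjacent forms $g,g'$, the identity $\{g^2,g'^2\}=4\{g,g'\}gg'$ gives $gg'\in\mathfrak g$. If also $fg\in\mathfrak g$, then
$$\{fg,g'^2\}=2\{g,g'\}fg'+2\{f,g'\}gg'$$
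gives $fg'\in\mathfrak g$. Induction along paths shows that $\mathfrak g=\mathfrak{sp}$.

**The rank.** Among all products $\Pi=T(q_m)\cdots T(q_1)$, choose a length and a point at which the differential has maximal rank. Let $\mathfrak h\subset\mathfrak{sp}$ be the image of $d\Pi\,\Pi^{-1}$ there. Multiply $\Pi$ on the left by any finite product $w$ of matrices $T(\cdot)$, and then by $T(q)$. The rank cannot increase, so
$$w^{-1}T(q)^{-1}\partial_aT(q)\,w\in\mathfrak h .$$
The span $\mathfrak k$ of these elements is nonzero and invariant under conjugation by every $T(q)$. Its stabilizer is a closed subgroup whose Lie algebra contains $\mathfrak g=\mathfrak{sp}$. So $\mathfrak k$ is an ideal. Since $\mathfrak{sp}$ is simple, $\mathfrak h=\mathfrak k=\mathfrak{sp}$.

Now fix an initial state $(q_0,q_{-1})$. The shifts of $m+2$ layers correspond diffeomorphically to the lifted positions $q_1,\dots,q_{m+2}$. The final state is $(q_{m+2},q_{m+1})$ and the Jacobian is $T(q_{m+1})\,\Pi\,T(q_0)$. The family is therefore controllable on $\Theta=\mathbb R^d$.

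**Flat directions.** If $v$ is a unit flat direction, add the error $\delta v$ to each new position. The position deviations $u_n$ of any sufficiently close exact orbit satisfy $v\cdot(u_{n+1}-2u_n+u_{n-1})=-\delta$. This forces $\max_n\|u_n\|\ge cN^2\delta$. ∎

*Proof of Corollary 4.6.* The regularity claims follow by summing the series, since at most two bumps overlap at each level. Let $j\ge2$ be minimal with $2^{1-j}<cN^{-\tau}$. No bump of level $j$ contains two of the $N$ pseudotimes in its support.

For each $n$, choose a bump of level $j$ that is at least $1/2$ at $u_n$. Condition on the coefficients of all bumps other than these $N$. The values $b(u_n)$ are then independent and lie in a fixed compact set. Their densities have Lipschitz constant at most $Ca_j^{-(d+1)}$. Apply Theorem 4.5 and use $j=O(\log N)$. ∎

### A.5 The lower bound

*Proof of Theorem 5.1.* After the initial state, the computed positions $\hat q_n$ are i.i.d. uniform. Put
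$$V_n=\phi'(\hat q_n),\quad M=2\pi\beta=\sup|\phi''|,\quad\alpha=\tfrac12N^{\eta-1},\quad\ell=\lceil\log_{10}(10N^2)\rceil .$$
Note that $M\varepsilon_0=1/10$.

**Finding a near tangency.** Divide the orbit into disjoint blocks of $2\ell+3$ positions, and index a block by $|n|\le\ell+1$. Suppose $|V_n|\ge12$ for $1\le|n|\le\ell$. Let $v$ solve
$$v_{n+1}+v_{n-1}=V_nv_n\quad(1\le|n|\le\ell),\qquad v_0=1,\quad v_{\pm(\ell+1)}=0 .$$
The continued fraction for consecutive ratios gives $|v_n|\le10^{-|n|}$. Call the block *critical* if, in addition,
$$|V_0-v_1-v_{-1}|\le\alpha\qquad\text{and}\qquad\sin2\pi\hat q_0>0 .$$
Since $v$ does not depend on $\hat q_0$, a block is critical with probability at least $(1-14/\beta)^{2\ell}\alpha/(\pi\beta)$. For large $\beta$ this is at least $c_\beta N^{\eta/2-1}$. There are order $N/\log N$ independent blocks, so some block is critical with probability tending to 1.

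**A necessary condition for a shadow.** Consider an exact orbit $\hat q_n+u_n$ with $|u_n|\le\varepsilon\le\min\{\varepsilon_0,N^2\delta\}$. All deviations are small, so the recurrence holds in $\mathbb R$ and not just modulo 1:
$$u_{n+1}+u_{n-1}=\phi(\hat q_n+u_n)-\phi(\hat q_n)-\delta=V_nu_n+\tfrac12\phi''(t_n)u_n^2-\delta,\tag{12}$$
where $|t_n-\hat q_n|\le\varepsilon_0$.

On a critical block, $11|u_n|\le|u_{n-1}|+|u_{n+1}|+\delta$ for $1\le|n|\le\ell$. The discrete maximum principle gives
$$|u_n|\le10^{-|n|}|u_0|+10^{-(\ell+1-|n|)}\varepsilon+\delta,$$
and hence
$$\sum_{1\le|n|\le\ell}|v_n|u_n^2\le0.01u_0^2+10^{-\ell}\varepsilon^2+\delta^2.\tag{13}$$
At the center, $|\beta\cos2\pi\hat q_0|\le3$, so $\phi''(t_0)\le-0.9M$ for large $\beta$. Also $\sum_nv_n\ge7/9$.

Multiply (12) by $v_n$ and sum over $|n|\le\ell$. The linear terms cancel except at the center and the two ends, leaving
$$\tfrac79\delta+0.45Mu_0^2\le\alpha|u_0|+2\cdot10^{-\ell}\varepsilon+\frac M2\sum_{1\le|n|\le\ell}|v_n|u_n^2 .$$
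Use (13), together with $M\varepsilon\le1/10$, $M\delta\le1/10$ and $10^{-\ell}\varepsilon\le\delta/10$. We obtain
$$\tfrac12\delta+u_0^2\le\alpha|u_0| .\tag{14}$$

Inequality (14) gives $\varepsilon\ge\delta/(2\alpha)=N^{1-\eta}\delta$, which proves the first claim. It also requires $\alpha^2\ge2\delta$. If $N^{1-\eta}\ge\delta^{-1/2}$, then $\alpha^2\le\delta/4$ and $N^2\delta\ge1$. No shadow of width at most $\varepsilon_0$ then exists, which proves the second claim. ∎
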